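\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Understanding Double-Greedy by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fashion model of Das Sarma, Gollapudi, Panigrahy and Zhang, a user repeatedly picks one of $n$ items and receives its base utility minus a boredom penalty. The penalty is a nonnegative coefficient, at most $\alpha$, times a memory of past uses that decays at rate $r$. Their main algorithmic theorem says that the double-greedy rule, which counts the penalty twice, has long-run average utility within $O(r\alpha\log n)$ of the optimum.

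We give a short, self-contained proof. It consists of one lemma about a single item, obtained by squaring the memory recurrence, and one completed square. It also removes the logarithm: over $T$ steps the loss in average utility is at most $r\alpha+4\alpha/(rT)$. The resulting long-run bound $r\alpha$ is tight up to a constant factor when the number of items is unrestricted.
\end{abstract}

\section{Introduction}

A listener who plays a favorite song today will enjoy it less tomorrow. A good sequence of choices must therefore weigh present enjoyment against the boredom it leaves behind. Das Sarma, Gollapudi, Panigrahy and Zhang~\cite{dgpz} (see also~\cite{wsdm}) modeled this tradeoff to explain fashion cycles. They observed that picking the currently best item can do badly, and proposed the {\em double-greedy} rule, which picks the item that would be best if boredom were twice as strong. Their main algorithmic result~\cite[Theorem 2.3]{dgpz} bounds the long-run loss of this rule by $O(r\alpha\log n)$ per step. Here $n$ is the number of items, $r$ is the rate at which memory decays, and the boredom coefficients lie in $[0,\alpha]$.

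In this paper we prove that theorem, with $r\alpha$ in place of $O(r\alpha\log n)$, from two facts.

\begin{enumerate}
\item {\bf Boredom is at least quadratic.} An item used with frequency $f$, in any pattern, has average memory at most $f$. Per unit of its coefficient, it costs at least about $f^2$ in boredom.
\item {\bf A maximum is at least an average.} At each step, the score of the item picked by double-greedy is at least the average of all scores, weighted by the frequencies $g$ of an optimal sequence.
\end{enumerate}

The second fact bounds the advantage of double-greedy from below by the boredom of {\em both} sequences, less a cross term. By the first fact, each item then contributes at least about $f^2+g^2-2fg\ge 0$ times its coefficient.

\medskip
\noindent\textbf{Discussion of our results.}
The proof in~\cite{dgpz} follows the trajectory of the algorithm. Its main step confines the scores to a band of width $O(r\alpha\log n)$, using a chain of nested sets of items built backwards in time. It then identifies the level of the band with the multiplier of a concave program, and shows that the algorithm's frequencies and memories are close to the solution of that program. Our proof needs none of these steps. Its only lemma holds for every sequence of choices, and the rule of the algorithm is used in a single line.

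\medskip
\noindent\textbf{Outline of the paper.}
Section~\ref{sec:contributions} gives the model and the statements. The whole proof of the main theorem is in Sections~\ref{sec:item} and~\ref{sec:main}. Section~\ref{sec:examples} shows that the bound is sharp, and Section~\ref{sec:future} lists open questions. The band theorem~\cite[Theorem 2.1]{dgpz} is of separate interest, so the appendix gives a short proof of it; nothing else depends on the appendix.

\medskip
\noindent\textbf{Related work.}
The closest work is~\cite{dgpz}, which contains the only earlier proof of the guarantee that we know of. The model, the algorithm, and the reading of the doubled penalty as a marginal cost are all theirs. They also use a long-run form of the quadratic bound on boredom, argued from even spacing, to bound the optimum. Our main observation is that applying such a bound to the algorithm's own sequence as well makes the study of its trajectory unnecessary.

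The tools are standard. Comparing a best response with an optimal solution and absorbing the cross term in a square is familiar from selfish routing with linear latencies, where marginal-cost pricing also doubles the congestion term~\cite{rt,css}. Double-greedy is essentially the Frank--Wolfe method~\cite{fw} with a fixed step, or gradient scheduling~\cite{stolyar}. Neely~\cite[Theorem 2]{neely} analyzes that method by summing the recurrence and telescoping a second-order estimate, as we do in Lemma~\ref{lem:item}. His theorem concerns a concave function of the average rates, whereas the utility collected here also depends on the order of the choices. Leqi et al.~\cite{leqi} study the same boredom dynamics as {\em rebounding bandits}. For deterministic dynamics, they show that greedy is optimal for identical items and they bound the loss of lookahead policies.

\section{Contributions of Our Study}
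\label{sec:contributions}

\subsection{Modeling boredom}

We use the model of~\cite{dgpz}. Item $i\in\{1,\dots,n\}$ has a real base utility $v_i$ and a boredom coefficient $\alpha_i\ge0$. Let $\alpha=\max_i\alpha_i$. Fix a decay rate $0<r<1$ and write $q=1-r$.

A {\em selection} picks one item at each time $t=0,1,\dots$. Set $x_i(t)=1$ if it picks $i$ at time $t$, and $x_i(t)=0$ otherwise. The memory of item $i$ is $M_i(t)=r\sum_{\tau<t}x_i(\tau)q^{t-\tau}$. Thus $0\le M_i(t)<1$ and
\begin{equation}\label{eq:rec}
M_i(0)=0,\qquad M_i(t+1)=q\,\bigl(M_i(t)+r\,x_i(t)\bigr).
\end{equation}
Picking item $i$ at time $t$ earns the utility $u_i(t)=v_i-\alpha_iM_i(t)$.

\subsection{Utility of the double-greedy algorithm}

At time $t$, double-greedy picks an item with the largest score
\[
w_i(t)=v_i-2\alpha_iM_i(t),
\]
breaking ties arbitrarily. Let $\overline U_T$ be its average utility over the first $T$ steps, and let $U^\ast_T$ be the largest average utility of any selection over those steps.

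\begin{theorem}\label{thm:main}
For all real $v_i$, all $\alpha_i\ge0$, all $0<r<1$ and every $T\ge1$,
\[
\overline U_T\;\ge\;U^\ast_T-r\alpha-\frac{4\alpha}{rT}\,.
\]
In particular, double-greedy loses at most $r\alpha$ per step in the long run.
\end{theorem}

This implies Theorem 2.3 of~\cite{dgpz}, whose proof also concerns long-run averages. (For $n=1$ there is only one selection and no loss.) The next observation shows that the order $r\alpha$ cannot be improved, and that a long horizon is needed in both theorems.

\begin{observation}\label{obs:sharp}
For arbitrarily small $r$, there are instances with $\alpha=1$ in which
\begin{enumerate}
\item[(a)] $n=\Theta(1/r)$ and $U^\ast_T-\overline U_T\ge r/100$ for all large $T$;
\item[(b)] $n=2$ and $U^\ast_T-\overline U_T\ge 1/20$ for some $T=\Theta(1/r)$.
\end{enumerate}
\end{observation}

\section{Technical details}
\label{sec:proofs}

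Write $\avg{z}=\frac1T\sum_{t=0}^{T-1}z(t)$ for a time average, and let $\eps=\frac r2+\frac2{rT}$.

\subsection{Boredom of a single item}
\label{sec:item}

\begin{lemma}\label{lem:item}
In any selection, an item $i$ with frequency $f_i=\avg{x_i}$ satisfies
\[
\avg{M_i}\le qf_i\qquad\mbox{and}\qquad \avg{x_iM_i}\ge qf_i^2-\eps f_i\,.
\]
\end{lemma}

\begin{proof}
Drop the index $i$. By (\ref{eq:rec}) and its square, using $x^2=x$ and $1-q^2=r(1+q)$,
\begin{align}
M(t+1)-M(t)&=r\,\bigl[\,q\,x(t)-M(t)\,\bigr],\label{eq:first}\\
M(t+1)^2-M(t)^2&=r\,\bigl[\,q^2\bigl(2x(t)M(t)+r\,x(t)\bigr)-(1+q)M(t)^2\,\bigr].\label{eq:second}
\end{align}
Sum both over $0\le t<T$. From (\ref{eq:first}) we get $\avg{M}=qf-\delta$, where $\delta=M(T)/(rT)$ lies in $[0,1/(rT)]$. This gives the first claim. The left side of (\ref{eq:second}) sums to $M(T)^2\ge0$, so
\[
\avg{xM}+\frac{rf}{2}\;\ge\;\frac{1+q}{2q^2}\,\avg{M^2}\;\ge\;\frac{\avg{M}^2}{q}\;\ge\;qf^2-2\delta f\,,
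\]
where the middle step uses $1+q\ge2q$ and $\avg{M^2}\ge\avg{M}^2$. This gives the second claim.
\end{proof}

\subsection{Near-optimality of the double-greedy algorithm}
\label{sec:main}

\begin{proof}(\textbf{Theorem~\ref{thm:main}})
Let $x_i$, $M_i$ and $f_i$ refer to double-greedy, and let $B=\sum_i\alpha_i\avg{x_iM_i}$ be the average boredom it pays. Let $g_i$ and $B^\ast$ be the frequencies and the average boredom of an optimal selection. Then $\sum_if_i=\sum_ig_i=1$, and
\[
\overline U_T=\sum_if_iv_i-B,\qquad U^\ast_T=\sum_ig_iv_i-B^\ast.
\]
Double-greedy picks a largest score, so $\sum_ix_i(t)w_i(t)\ge\sum_ig_iw_i(t)$ for every $t$. Averaging over $t$ and using $\avg{M_i}\le qf_i$ gives
\begin{equation}\label{eq:best}
\sum_if_iv_i-2B\;\ge\;\sum_ig_iv_i-2q\sum_i\alpha_if_ig_i\,.
\end{equation}
Rearrange, and apply Lemma~\ref{lem:item} to both selections to bound $B$ and $B^\ast$:
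\begin{align*}
\overline U_T-U^\ast_T&\;\ge\;B+B^\ast-2q\sum_i\alpha_if_ig_i\\
&\;\ge\;q\sum_i\alpha_i(f_i-g_i)^2-\eps\sum_i\alpha_i(f_i+g_i)
\;\ge\;-2\eps\alpha\;=\;-r\alpha-\frac{4\alpha}{rT}\,.\qedhere
\end{align*}
\end{proof}

The proof is complete. We add four remarks on variants of the statement.

\paragraph{Long-run averages.}
The two selections need not have the same horizon, since the lemma is applied to each separately. Thus $\overline U_T\ge U^\ast_{T'}-r\alpha-\frac{2\alpha}{r}\bigl(\frac1T+\frac1{T'}\bigr)$ for all $T,T'$, and so $\liminf_T\overline U_T\ge\limsup_TU^\ast_T-r\alpha$. No limit has to be assumed to exist.

\paragraph{The fractional benchmark.}
Inequality (\ref{eq:best}) holds for every probability vector $g$. Applying the lemma to $B$ alone gives $\overline U_T\ge\sum_ig_i(v_i-\alpha_ig_i)-\eps\alpha$. The sum on the right is the objective of the concave program in~\cite{dgpz}.

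\paragraph{The timing of the decay.}
We followed the definition of memory in~\cite[Section 2.1]{dgpz}. The proofs there use the recurrence $M_i(t+1)=qM_i(t)+rx_i(t)$, which amounts to replacing each $\alpha_i$ by $\alpha_i/q$. For $r\le1/2$ this at most doubles our bound. For $r>1/2$ the loss is trivially at most $2\alpha\le4r\alpha$, because at each step double-greedy earns at least $\max_iv_i-2\alpha$ and no selection earns more than $\max_iv_i$. So the long-run loss is $O(r\alpha)$ under either convention.

\paragraph{Different decay rates.}
Suppose that item $i$ has its own rate $r_i\in(0,1)$, as in the experiments of~\cite{dgpz}. The square is completed item by item, so the same proof bounds the loss by $\max_i\alpha_i\bigl(r_i+\frac4{r_iT}\bigr)$.

\subsection{Sharpness of the bound}
\label{sec:examples}

Both instances adapt the water and soda example of~\cite{dgpz}. Water has base utility $0$ and coefficient $0$. Every soda has coefficient $1$, and $k$ is a large integer.

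\begin{proof}(\textbf{Observation~\ref{obs:sharp}})
(a) Choose $r$ with $q^k=1/4$. Take water and $2k$ sodas of base utility $2r/15$. If an item is used once every $\ell$ steps, its memory at the times of use increases to $rq^\ell/(1-q^\ell)$. This limit is $r/15$ for $\ell=2k$ and $r/63$ for $\ell=3k$.

By induction on time, double-greedy takes the sodas in rotation. Indeed, a soda unused for the longest time has the least memory, and that memory is below $r/15$, so its score exceeds that of water. Hence $\overline U_T\to r/15$. Inserting $k$ waters after each round of sodas gives the long-run average $\frac23\bigl(\frac2{15}-\frac1{63}\bigr)r$, which is larger by $11r/945>r/100$.

(b) Choose $r$ with $q^k=1/2$, so that $1/r=k/\ln2+O(1)$, and let $T=2k$. Take water and one soda of base utility $1$. The selection that always picks soda has memory $q(1-q^t)$ and earns at least $q^t$ at time $t$. In the last $k$ steps it therefore earns at least $1/(4r)$.

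Double-greedy agrees with this selection in the first $k$ steps, which bring the memory to $q/2$. From then on its memory of soda stays within $r$ of $1/2$, since it rises when below $1/2$, falls when above, and moves by at most $r$. Summing (\ref{eq:first}) over the last $k$ steps shows that double-greedy picks soda $k/2+O(1)$ times there, and so earns $k/4+O(1)$. Hence $U^\ast_T-\overline U_T\ge\frac18\bigl(\frac1{\ln2}-1\bigr)-O(1/k)$, which exceeds $1/20$ for large $k$.
\end{proof}

\section{Future Work}
\label{sec:future}

The best constant in the long-run bound lies between $1/100$ and $1$, and we have not determined it. Our example for the lower bound uses $\Theta(1/r)$ items. It would be interesting to find the exact order of the loss when the items are fixed and $r\to0$.

\begin{thebibliography}{9}

\bibitem{css}
J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses.
A geometric approach to the price of anarchy in nonatomic congestion games.
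{\em Games and Economic Behavior}, 64:457--469, 2008.

\bibitem{dgpz}
A.~Das Sarma, S.~Gollapudi, R.~Panigrahy, and L.~Zhang.
Understanding fashion cycles as a social choice.
arXiv:1009.2617, 2010. All theorem numbers and comparisons refer to this version.

\bibitem{wsdm}
A.~Das Sarma, S.~Gollapudi, R.~Panigrahy, and L.~Zhang.
Understanding cyclic trends in social choices.
In {\em Proc. WSDM}, pages 593--602, 2012.

\bibitem{ds}
P.~F. Dietz and D.~D. Sleator.
Two algorithms for maintaining order in a list.
In {\em Proc. STOC}, pages 365--372, 1987.

\bibitem{fw}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
{\em Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{leqi}
L.~Leqi, F.~K{\i}l{\i}n\c{c}-Karzan, Z.~C. Lipton, and A.~L. Montgomery.
Rebounding bandits for modeling satiation effects.
In {\em Proc. NeurIPS}, 2021. arXiv:2011.06741.

\bibitem{neely}
M.~J. Neely.
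Optimal convergence and adaptation for utility optimal opportunistic scheduling.
arXiv:1710.01342, 2017.

\bibitem{rt}
T.~Roughgarden and \'E.~Tardos.
How bad is selfish routing?
{\em Journal of the ACM}, 49(2):236--259, 2002.

\bibitem{stolyar}
A.~L. Stolyar.
On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation.
{\em Operations Research}, 53(1):12--25, 2005.

\end{thebibliography}

\appendix
\section{The utility band of the greedy algorithm}

The plain greedy algorithm picks an item with the largest $u_i(t)$. We prove its band theorem~\cite[Theorem 2.1]{dgpz} with an explicit transient term. The weighted means below come from~\cite{dgpz}. We replace their backward construction by a forward induction, in the style of the analysis of the cup game by Dietz and Sleator~\cite{ds}. Let $h_k=\sum_{\ell=k}^n1/\ell$, so that $h_1\le1+\ln n$.

\begin{theorem}
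Let a number $\mu$ and a probability vector $p$ satisfy $v_i-\alpha_ip_i=\mu$ when $p_i>0$, and $v_i\le\mu$ when $p_i=0$. Under the greedy algorithm, for every $t\ge0$,
\[
\mu\;\le\;\max_iu_i(t)\;\le\;\mu+r\alpha h_1+\alpha q^t.
\]
\end{theorem}

When all $\alpha_i>0$, the number $\mu$ is the unique root of $\sum_i\max(v_i-\mu,0)/\alpha_i=1$. Once $q^t\le r$, the band has width at most $r\alpha(2+\ln n)$.

\begin{proof}
Since $\sum_iM_i(t)=q(1-q^t)<1$, some item has $M_i(t)<p_i$. For this item $p_i>0$ and $u_i(t)\ge\mu$.

For the upper bound, only the items in $P=\{i:v_i>\mu\}$ matter. They have $\alpha_i>0$ and $u_i(t)-\mu=\alpha_i(p_i-M_i(t))$. For $S\subseteq P$ of size $k\ge1$, let $a_S(t)$ be the mean of $u_i(t)-\mu$ over $S$ with weights $1/\alpha_i$. The total weight $\beta_S$ is at least $k/\alpha$, and (\ref{eq:rec}) gives
\begin{equation}\label{eq:band}
a_S(t+1)=q\,a_S(t)+\frac r{\beta_S}\sum_{i\in S}\bigl(p_i-q\,x_i(t)\bigr).
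\end{equation}
We show by induction on $t$ that $a_S(t)\le\alpha q^t+r\alpha h_k$ for all such $S$. The case $k=1$ is the theorem. At $t=0$ we have $a_S(0)\le\alpha$. For the step, let $j$ be the item picked at time $t$.

If $j\in S$, the sum in (\ref{eq:band}) is at most $1-q=r$. Since $1/k\le h_k$,
\[
a_S(t+1)\le\alpha q^{t+1}+qr\alpha h_k+r^2\alpha/k\le\alpha q^{t+1}+r\alpha h_k\,.
\]
If $j\notin S$, the sum is at most $1$, and $a_S(t)\le u_j(t)-\mu$ by the greedy rule. Hence $a_S(t)\le a_{S\cup\{j\}}(t)$ when $j\in P$, and $a_S(t)\le0$ when $j\notin P$. Either way $a_S(t)\le\alpha q^t+r\alpha h_{k+1}$, and so
\[
a_S(t+1)\le\alpha q^{t+1}+r\alpha h_{k+1}+r\alpha/k=\alpha q^{t+1}+r\alpha h_k\,.\qedhere
\]
\end{proof}

\end{document}
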